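\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{quest}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sp}{Span}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\hist}{hist}

\title{Universality Classes of Equivariant Networks at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

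\begin{document}
\maketitle

\begin{abstract}
The functions that an equivariant architecture can approximate form its \emph{universality class}. Pacini, Santin, Lepri and Trivedi described this class for invariant networks with one hidden layer and left deeper networks open. Later general results identify the class only when readout layers or extra depth make it as large as separation permits. We determine it at every depth, for invariant and equivariant outputs. Our theorem covers all architectures with unconstrained equivariant layers, all that begin with a convolution, and all that allow global pooling between two hidden layers. We attach a vector-valued color to each output neuron and prove that a continuous map is approximable exactly when it is a \emph{linear} function of this color. Equivalently, networks must interpolate it on every set of $k$ inputs, where $k$ depends only on the architecture. This gives a necessary and sufficient condition for separation-constrained universality, which invariant graph networks violate at every fixed depth, and an algorithm for comparing classes. Some hypothesis on the layers is unavoidable: without one, the characterization is false and equality of classes is undecidable, already for two hidden layers and a group of order two.
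\end{abstract}

\section{Introduction}

Weight sharing builds symmetry into a neural network, and it also limits what the network can approximate, however wide it is. The usual measure of this limitation is \emph{separation}: a limit of networks cannot distinguish two inputs that every network confuses.

Pacini, Santin, Lepri and Trivedi \cite{PSLT} showed that there are further obstructions. Their main theorem \cite[Theorem~13]{PSLT} describes the functions approximable by a shallow invariant architecture as the invariant solutions of a system of differential equations, and they deduce that architectures with equal separation power can have different universality classes. They name deep networks, and invariant graph networks (IGNs) in particular, as the main open case, and they ask whether such failures persist with depth. Subsequent work \cite{PPLTW} shows how to remove the failures by adding layers. It does not describe the class of a given deep architecture when that class is smaller than separation allows.

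We give this description. A Weisfeiler--Leman type refinement assigns a color to every neuron on every input, and we arrange for the colors to be vectors. Separation requires the target to be \emph{some} function of the output color. We prove that it is approximable if and only if it is a \emph{linear} function of that color. Thus the only obstructions are linear relations among the values of the target at finitely many inputs, and boundedly many inputs suffice. The difficulty is to pass from interpolation on finite sets, with no control on the weights, to uniform approximation. We do so under a condition on a single layer, and we show that the passage fails without it.

Our contributions are the following.
\begin{itemize}
\item We characterize universality classes at every depth and for equivariant outputs (Theorem~\ref{th:main}). For one hidden layer we also extend the differential characterization of \cite{PSLT} to equivariant outputs, with no condition on the layers (Theorem~\ref{th:pde}).
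\item We give necessary and sufficient conditions for separation-constrained universality (Corollaries~\ref{cor:indep} and~\ref{cor:shallow}), and we show that inclusion between classes is decidable (Corollary~\ref{cor:decide}).
\item We answer the question of persistence: IGNs with a linear readout fail to be separation-constrained universal at every fixed depth, once there are enough nodes (Proposition~\ref{prop:ign}).
\item We prove that for arbitrary layer spaces interpolation does not imply approximation (Proposition~\ref{prop:wild}) and equality of classes is undecidable (Theorem~\ref{th:undec}).
\end{itemize}

\section{Related Work}

Shallow networks with regular hidden representations are universal \cite{Rav}, as are three-layer PointNets \cite{SL}. Graph networks with suitable readouts are universal up to Weisfeiler--Leman equivalence \cite{Chen,AL,GR}. For general finite groups, separation is characterized in \cite{PDLS}. The closest work on depth is that of Pacini, Petrache, Lepri, Trivedi and Walters \cite{PPLTW}. They introduce entry-wise separation and prove universality relative to it after a readout layer is appended or after separation has stabilized. In all these universality theorems, the class is everything that separation allows. Below that level, \cite{PSLT} treats one hidden layer, and Shayestehfar \cite{Sha} computes, degree by degree, the polynomial maps produced by one hidden layer.

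Our colors adapt the refinement arguments of \cite{Xu,Morris,GR}. Linear functions of color histograms are familiar from Weisfeiler--Leman kernels \cite{Sher}. Our balanced families extend the cycles, or closed paths, that govern interpolation by ridge functions and linear superpositions \cite{BP,Ism}. For sums of scalar ridge functions with rational directions, Aliev and Ismailov \cite{AI} proved that arbitrary summands can be replaced by regular ones; this is a precursor of the shallow case of Theorem~\ref{th:main}. It is classical that finite cycles need not control the density of a general sum of function algebras; see \cite{MO}.

The proofs borrow several tools: the polynomial duality for ridge functions of Lin and Pinkus \cite{LP}, Nachbin's localization for modules \cite{Nach}, the threshold rounding behind the Lov\'asz extension \cite{Lov}, and box splines \cite{dBHR}. Density of polynomial solutions of homogeneous differential systems belongs to the Ehrenpreis--Malgrange theory \cite{Ehr}. We include a short proof, suggested by the way orthogonal projections on a ball commute with derivatives \cite{LX}. Defining operators on $\mathfrak{sl}_2$-modules by linear systems, and relating them to Diophantine problems, is an idea from the model theory of modules \cite{Her,LM}.

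\section{Preliminaries}

\subsection{Groups and Equivariance}

Throughout, $G$ is a finite group and all $G$-sets are finite and nonempty. A $G$-set $Y$ gives a permutation representation $\R^Y$, with orthonormal basis $(e_y)_{y\in Y}$ and all-ones vector $\one$. We write $Gy$ for the orbit of $y$, $G_y$ for its stabilizer, and $V^H$ for the vectors of $V$ fixed by a subgroup $H$. The symbols $\Hom_G$ and $\cC_G$ denote linear and continuous equivariant maps. Spaces of continuous maps carry the topology of uniform convergence on compact sets. We identify a map $f:V\to\R^Y$ with the function $(y,x)\mapsto f_y(x)$ on $Y\times V$, and we multiply such maps entry by entry.

\subsection{Equivariant Neural Networks}

Fix a continuous non-polynomial activation $\sigma:\R\to\R$, applied entry by entry.

\begin{definition}[Architectures and Networks]
Let $d\ge2$ and let $X=Y_0,Y_1,\dots,Y_d$ be $G$-sets. Put $V=\R^X$ and $Z=\R^{Y_d}$. An \emph{architecture} is a sequence of layer spaces
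\[
M_t=\{v\mapsto\psi v+b\mid\psi\in\Lambda_t,\ b\in B_t\},\qquad t=1,\dots,d,
\]
where $\Lambda_t$ is a subspace of $\Hom_G(\R^{Y_{t-1}},\R^{Y_t})$ and $B_t=(\R^{Y_t})^G$. The networks of depth $t$ and arbitrary width form the vector space $\cN_t$ given by
\[
\cN_1=M_1,\qquad \cN_t=B_t+\Sp\{\psi\,\sigma(\eta)\mid\psi\in\Lambda_t,\ \eta\in\cN_{t-1}\}.
\]
A \emph{network} is an element of $\cN_d$. The architecture is \emph{rational} if each $\Lambda_t$ is given by a basis of rational matrices.
\end{definition}

These are the models of \cite{PSLT} for $d=2$, and of \cite{PPLTW} in general. Given a basis $\psi^1,\dots,\psi^m$ of $\Lambda_1$, the \emph{basis map} of a neuron $y\in Y_1$ is $\phi_y(x)=((\psi^1x)_y,\dots,(\psi^mx)_y)$. It satisfies $\phi_{gy}(gx)=\phi_y(x)$. We denote its row space and kernel by
\[
L_y=\{\psi^\top e_y\mid\psi\in\Lambda_1\},\qquad K_y=L_y^\perp .
\]

\begin{example}[Full Layers]
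The layer $M_t$ is \emph{full} if $\Lambda_t=\Hom_G(\R^{Y_{t-1}},\R^{Y_t})$. This space has a basis of $0/1$ matrices and contains the global pooling map $\one\one^\top$. A full first layer has $L_y=V^{G_y}$. For $G=S_n$, full layers on $\R^n$ give PointNets, and full layers on tensor powers of $\R^n$ give IGNs \cite{Maron}. We write $I$ for the full layer with values in the trivial representation $\R$.
\end{example}

\begin{example}[Convolutions]
A convolution has one free weight for each input coordinate in its filter. If $M_1$ is a convolution, then $L_y$ is spanned by the coordinate vectors in the receptive field of $y$. This holds for every filter shape and every number of channels. We write $C^j$ for the circular convolution on $\R^n$ with filter width $j$, where $G=\Z_n$.
\end{example}

\section{Universality in Deep Neural Spaces}

\textbf{Universality Classes.} The \emph{universality class} $\cU=\cU(M_1,\dots,M_d)$ is the closure of $\cN_d$ in $\cC(V,Z)$. Let $\cA_t$ be the algebra of continuous maps $f:V\to\R^{Y_t}$ such that $f_y(x)=f_{y'}(x')$ whenever this equality holds for all elements of $\cN_t$. Then $\cU\subseteq\cA_d$, and we call the architecture \emph{separation-constrained universal} if $\cU=\cA_d$. For $Z=\R$ this is the notion of \cite{PSLT}. In general, $\cA_d$ consists of the equivariant maps that respect the entry-wise separation of \cite{PPLTW}.

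\medskip\noindent
\textbf{Colors.} For an element $\kappa$ of a set, let $[\kappa]$ be the corresponding basis vector of the free real vector space on that set.

\begin{definition}[Colors]
The \emph{color} of a neuron $y\in Y_t$ on an input $x\in V$ is the vector defined by $\chi_1(y,x)=([Gy],\phi_y(x))$ and, for $t\ge2$,
\[
\chi_t(y,x)=\Big([Gy],\ \sum_{z\in Y_{t-1}}\psi^1_{yz}\,[\chi_{t-1}(z,x)],\ \dots,\ \sum_{z\in Y_{t-1}}\psi^m_{yz}\,[\chi_{t-1}(z,x)]\Big),
\]
where $\psi^1,\dots,\psi^m$ is a basis of $\Lambda_t$. The \emph{histogram} of layer $t$ is $\hist_t(x)=\sum_{y\in Y_t}[\chi_t(y,x)]$. A finite family $(c_i,x_i)$ in $Z\times V$ is \emph{balanced} if
\[
\sum_i\sum_{y\in Y_d}c_{i,y}\,\chi_d(y,x_i)=0 .
\]
\end{definition}

The brackets forget linear structure: distinct colors have linearly independent brackets, even if the colors themselves are dependent. When $M_d=I$, the output color and $\hist_{d-1}$ are linear functions of each other.

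\begin{prop}\label{prop:colors}
\footnote{Proofs are in the Appendix, except for those of Section~\ref{sec:failure}.}
The following hold for every architecture and every $t$.
\begin{enumerate}
\item[(1)] On a finite subset of $Y_t\times V$, the restrictions of the elements of $\cN_t$ are exactly the linear functions of $\chi_t$. Hence $\cA_t$ consists of the continuous functions on $Y_t\times V$ that depend only on $\chi_t$.
\item[(2)] Both $\Sp\sigma(\cN_t)$ and the algebra generated by $\cN_t$ are dense in $\cA_t$. On a finite set, $\Sp\sigma(\cN_t)$ realizes every function of $\chi_t$.
\item[(3)] For $t\ge2$, the closure of $\cN_t$ equals the closure of $B_t+\Sp(\Lambda_t\cA_{t-1})$.
\end{enumerate}
\end{prop}

By (1), a family is balanced exactly when $\sum_i\langle c_i,\eta(x_i)\rangle=0$ for all networks $\eta$. Such relations pass to limits. Those of the form $\eta_y(x)-\eta_{y'}(x')=0$ are the separation constraints.

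\begin{quest}\label{q}
Are balanced families the only obstructions to approximation? If so, do families of bounded size suffice?
\end{quest}

\section{Main Results}

\subsection{Characterization of Universality Classes}

\begin{definition}[Tame Architectures]\label{def:tame}
An architecture is \emph{tame} if at least one of the following holds:
\begin{enumerate}
\item[(a)] every $L_y$ is spanned by coordinate vectors;
\item[(b)] $\one\one^\top\in\Lambda_t$ for some $t$ with $2\le t\le d-1$;
\item[(c)] $d=2$ and every $L_y$ is spanned by rational vectors.
\end{enumerate}
\end{definition}

Each condition concerns one layer and leaves the others arbitrary. An architecture that begins with a convolution or a point-wise encoder satisfies (a). An architecture with full layers satisfies (b) if $d\ge3$ and (c) if $d=2$. In particular, CNNs, PointNets and IGNs of every order and depth are tame.

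\begin{theorem}\label{th:main}
For every tame architecture there is an integer $k$ such that the following are equivalent for all $f\in\cC(V,Z)$.
\begin{enumerate}
\item[(i)] $f\in\cU(M_1,\dots,M_d)$.
\item[(ii)] There is a linear functional $\lambda$ with $f_y(x)=\lambda(\chi_d(y,x))$ for all $y\in Y_d$ and $x\in V$.
\item[(iii)] On every set of at most $k$ inputs, $f$ agrees with some network.
\item[(iv)] $\sum_{i=1}^k\langle c_i,f(x_i)\rangle=0$ for every balanced family $(c_i,x_i)_{i=1}^k$.
\end{enumerate}
One may take $k=(|X|+1)^{|X|}$ in case \textup{(a)}, and $k=(1+\dim B_d)\,|Y_{t-1}|!$ in case \textup{(b)}.
\end{theorem}

No regularity is required of $\lambda$. Condition (iv) is a finite list of functional equations: in each of them the weights $c_i$ are fixed and $(x_1,\dots,x_k)$ ranges over a linear subspace of $V^k$ (Lemma~\ref{lem:pattern}). For $M_d=I$, the theorem says that a continuous function is approximable if and only if it is linear in the histogram of the last hidden layer.

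With one hidden layer there is also a differential description, and it needs no tameness. For $y\in Y_1$ let $E_y=\{\psi e_y\mid\psi\in\Lambda_2\}\subseteq Z$. To account for the output bias, put $Y_1^+=Y_1\sqcup\{0\}$, with $L_0=\{0\}$, $K_0=V$ and $E_0=B_2$.

\begin{theorem}\label{th:pde}
Let $M_1,M_2$ be arbitrary layer spaces. A map $f\in\cC_G(V,Z)$ belongs to $\cU(M_1,M_2)$ if and only if
\[
P(\partial)\cdot f:=\sum_{z\in Y_2}P_z(\partial)f_z=0
\]
in the sense of distributions, for every polynomial map $P:V\to Z$ such that $P(\xi)\perp E_y$ for all $y\in Y_1^+$ and $\xi\in L_y$.
\end{theorem}

For $M_2=I$ every $E_y$ equals $\R$, and we recover the characterization of \cite[Theorem~13]{PSLT}.

\subsection{Necessary and Sufficient Conditions for Universality}

\begin{corollary}\label{cor:indep}
A tame architecture is separation-constrained universal if and only if the distinct values of $\chi_d$ are linearly independent. For $M_d=I$, this means that the distinct values of $\hist_{d-1}$ are linearly independent.
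\end{corollary}

This contains the readout theorem \cite[Theorem~1]{PPLTW}. Indeed, if $d\ge3$ and $M_{d-1}=M_d=I$, then (b) holds and each histogram is a single basis vector. For shallow invariant networks the criterion is geometric.

\begin{corollary}\label{cor:shallow}
For any $M_1$, the architecture $(M_1,I)$ is separation-constrained universal if and only if one of the spaces $L_y$ contains all the others. For a full layer with hidden representation $\R^{G/H}$, this holds if and only if $V^H$ is $G$-stable. It holds for every permutation representation $V$ if and only if $H$ is normal.
\end{corollary}

Corollary~\ref{cor:shallow} replaces the sufficient conditions for failure of universality in \cite[Section~5.2]{PSLT} by an exact one. It also gives a converse to their theorem on normal subgroups \cite[Theorem~18]{PSLT}.

Although separation does not determine a universality class, interpolation on $k$ inputs does.

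\begin{corollary}\label{cor:decide}
Consider two architectures with the same $G$, $V$ and $Z$, and with classes $\cU$ and $\cU'$. Suppose that the second is tame, with integer $k$. Then $\cU\subseteq\cU'$ if and only if all data on at most $k$ inputs that the first can fit exactly can also be fitted by the second. If both are rational, this inclusion is decidable.
\end{corollary}

\section{The Landscape of Deep Universality Classes}

\subsection{Examples of Failure}\label{sec:failure}

\begin{prop}\label{prop:ign}
Let $d\ge2$ and $n\ge8(d-1)$. The IGN formed by $d-1$ full $S_n$-equivariant layers $\R^{n\times n}\to\R^{n\times n}$, followed by $I$, is not separation-constrained universal.
\end{prop}

\begin{proof}
Put $t=d-1$. Take eight disjoint paths with $t$ vertices, each running from a \emph{root} to a \emph{tip}; these coincide if $t=1$. Leave the remaining vertices isolated. Label four roots by $1$, four roots by $2$, and all other vertices by $0$. For $a=0,1,2$, join the tips by a perfect matching with $2a$ edges between paths of different root labels, and $2-a$ edges within each label. Let $x_a$ be the adjacency matrix, with the labels on the diagonal.

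For $1\le s\le t$, define the type $\theta_s(i)$ of a vertex as follows. Isolated vertices have a type of their own. A path vertex at distance less than $s$ from its root has as its type this distance together with the root label. All other vertices have type $*$. Types do not depend on $a$. We claim that, as $(i,j,a)$ varies, the color $\chi_s((i,j),x_a)$ and the \emph{record}
\[
\big(\delta_{ij},\,(x_a)_{ij},\,\theta_s(i),\,\theta_s(j)\big)
\]
determine each other.

By \cite{Maron}, a full layer reads the following at position $(i,j)$, with separate weights on and off the diagonal: the entries $(i,j),(j,i),(i,i),(j,j)$; the sums over rows $i,j$ and over columns $i,j$; the trace; and the total sum. For $s=1$, the last two do not depend on $a$, and the label and degree of $i$ are equivalent to $\theta_1(i)$. This proves the claim for $s=1$.

Assume the claim for some $s<t$. All tips have type $*$, so the histograms of records on the diagonal and on the whole matrix do not depend on $a$. The histogram of row or column $i$ is equivalent to $\theta_s(i)$ together with the multiset of types of the neighbors of $i$. These data determine $\theta_{s+1}(i)$: a vertex of type $*$ has a neighbor of another type exactly when it is at distance $s$ from its root, and that neighbor reveals the root label. Conversely, $\theta_{s+1}(i)$ determines these data, because every neighbor across the matching has type $*$. This proves the claim for $s+1$.

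For $s=t$, the type of a tip reveals its root label. The number of pairs with given types is independent of $a$. The number of adjacent pairs among them is affine in $a$, and it is not constant for tips. Hence the three histograms are distinct and
\[
\hist_t(x_0)-2\hist_t(x_1)+\hist_t(x_2)=0 .
\]
Corollary~\ref{cor:indep} completes the proof.
\end{proof}

\noindent\textbf{Exponentially many inputs can be necessary.} For the architecture $(C^{n-1},I)$ with $n\ge2$, Theorem~\ref{th:main} requires $k\ge2^n/n$. To see this, regard a balanced family as a signed measure, and let $\mu$ be its $\Z_n$-average. The average of a continuous function that ignores one coordinate lies in $\cU$, by Theorem~\ref{th:pde}. So $\mu$ has total mass zero on each axis-parallel line. By induction on $n$, a nonzero finitely supported measure with this property has at least $2^n$ atoms. Thus $\mu=0$ if the family has fewer than $2^n/n$ points, and every invariant function satisfies (iv) for $k<2^n/n$. However, $x_1\cdots x_n\notin\cU$, by Theorem~\ref{th:pde} with $P=\xi_1\cdots\xi_n$.

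\subsection{Beyond Tame Architectures}

Without tameness, Question~\ref{q} has a negative answer.

\begin{prop}\label{prop:wild}
There are a rational architecture with $G=\Z_2$ and $d=3$, and a polynomial map $f\notin\cU$, such that on every finite set of inputs $f$ agrees with some network.
\end{prop}

Moreover, no other description can make arbitrary deep classes effectively comparable.

\begin{theorem}\label{th:undec}
No algorithm decides whether two given rational architectures with $G=\Z_2$ and $d=3$ have the same universality class.
\end{theorem}

\section{Limitations}

Tameness is sufficient for Theorem~\ref{th:main}, and we do not claim that it is necessary. It can exclude deep message passing on a fixed graph when the first layer already sums over neighbors and no hidden layer pools globally. Our bounds on $k$ are large, so the decision procedure is not efficient. As in \cite{PSLT,PPLTW}, groups are finite, widths are unbounded, and no approximation rates are obtained.

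\section{Conclusions}

For the standard equivariant architectures, at any depth, the gap between separation and approximation consists exactly of the linear dependencies among distinct output colors. Each class is therefore determined by interpolation on boundedly many inputs. For arbitrary layer spaces this principle fails at two hidden layers, and comparing classes becomes undecidable. It remains to locate the exact boundary between the two regimes and to find the least $k$ for particular models.

\appendix

\section{On Colors}

We use the Stone--Weierstrass theorem in the following form. A unital algebra of real continuous functions on a compact space is dense in the space of continuous functions that agree at any two points which the algebra does not separate.

\begin{proof}[Proof of Proposition~\ref{prop:colors}]
Statement (1) is immediate for $t=1$. Suppose that it holds for $t$. By \cite{LLPS}, the span of the functions $u\mapsto\sigma(au+b)$ is dense in $\cC(\R)$. Since $\cN_t$ is a vector space containing $\one$, the closure of $\Sp\sigma(\cN_t)$ contains $\exp\eta$ for all $\eta\in\cN_t$. These exponentials span a unital algebra that separates the same points of $Y_t\times V$ as $\cN_t$. The same is true of the algebra generated by $\cN_t$. Stone--Weierstrass gives both density statements in (2). Applied on a finite set, where all subspaces are closed, it gives the last statement of (2).

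The elements of $\cN_{t+1}$ are the maps $\eta=b+\sum_j\psi^jg_j$ with $b\in B_{t+1}$ and $g_j\in\Sp\sigma(\cN_t)$. This gives (3) for $t+1$. On finitely many inputs we have $g_j=h_j\circ\chi_t$, where the functions $h_j$ are arbitrary. So
\[
\eta_y(x)=b_y+\sum_j\sum_z\psi^j_{yz}\,h_j(\chi_t(z,x)),
\]
which is the general linear function of $\chi_{t+1}(y,x)$. This proves (1) for $t+1$.
\end{proof}

The \emph{pattern} of a tuple $(x_1,\dots,x_k)\in V^k$ is the set of equalities $\chi_1(y,x_i)=\chi_1(y',x_j)$ that it satisfies. For fixed $k$ there are finitely many patterns. The tuples that satisfy at least the equalities of a pattern $\pi$ form a linear subspace $W_\pi\subseteq V^k$.

\begin{lemma}\label{lem:pattern}
Let $(x_i)$ have pattern $\pi$, and let $(x_i')\in W_\pi$. For every $t$, the equality $\chi_t(y,x_i)=\chi_t(y',x_j)$ implies $\chi_t(y,x'_i)=\chi_t(y',x'_j)$. If $(c_i,x_i)$ is balanced, then so is $(c_i,x_i')$.
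\end{lemma}

\begin{proof}
The assignment $\chi_t(y,x_i)\mapsto\chi_t(y,x_i')$ is well defined for $t=1$. If it is well defined for $t-1$, it induces a linear map on the span of the brackets $[\chi_{t-1}(z,x_i)]$. Apply this map to each sum in the definition of $\chi_t$, leaving $[Gy]$ unchanged. This shows that the assignment at level $t$ is the restriction of a linear map. Both claims follow, since $d\ge2$.
\end{proof}

Hence the space $D_\pi\subseteq Z^k$ of weights that balance a tuple depends only on its pattern $\pi$. Condition (iv) says that $\sum_i\langle c_i,f(x_i)\rangle$ vanishes on $W_\pi$, for each $\pi$ and each $c$ in a basis of $D_\pi$.

\section{On Shallow Networks}

In this section $d=2$. Let $\cR$ be the space of sums $\sum_{y\in Y_1^+}h_y$, where $h_y:V\to E_y$ is continuous and invariant under translations by $K_y$. The next lemma is a vector-valued form of the averaging argument in \cite{PSLT}.

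\begin{lemma}\label{lem:ridge}
We have $\cN_2\subseteq\cR$ and $\cU=\overline{\cR}\cap\cC_G(V,Z)$.
\end{lemma}

\begin{proof}
For $\psi\in\Lambda_2$ and $\eta\in\cN_1$ we have $\psi\sigma(\eta)=\sum_y\sigma(\eta_y)\psi e_y\in\cR$. This gives the first claim and one inclusion. The averaging operator $f\mapsto|G|^{-1}\sum_gg f(g^{-1}\,\cdot\,)$ is continuous and fixes equivariant maps, so it remains to show that it maps $\cR$ into $\cU$. The space $\cR$ is spanned by $B_2$ and the maps $(h\circ\phi_y)\,\psi e_y$ with $h$ continuous. The average of such a map is
\[
\psi\Big(\frac1{|Gy|}\sum_{y'\in Gy}(h\circ\phi_{y'})\,e_{y'}\Big)\in\Lambda_2\cA_1 ,
\]
which lies in $\cU$ by Proposition~\ref{prop:colors}(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pde}]
Let $\cP$ be the space of polynomial maps in the statement. It contains the homogeneous components of its elements. Call $f$ a \emph{solution} if $P(\partial)\cdot f=0$ for all $P\in\cP$. By Lemma~\ref{lem:ridge}, it suffices to show that $\overline\cR$ is the space of continuous solutions.

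Powers of linear forms span the polynomials on $V/K_y$. So $\overline\cR$ is the closed span of the maps $\langle\xi,x\rangle^mv$ with $m\ge0$, $\xi\in L_y$, $v\in E_y$ and $y\in Y_1^+$. For $P$ homogeneous of degree $j\le m$,
\begin{equation}\label{eq:dual}
P(\partial)\cdot\big(\langle\xi,x\rangle^mv\big)=\frac{m!}{(m-j)!}\,\langle P(\xi),v\rangle\,\langle\xi,x\rangle^{m-j}.
\end{equation}
Thus these maps are solutions. Solutions are preserved by locally uniform limits, so all elements of $\overline\cR$ are solutions.

The pairing $(P,p)\mapsto P(\partial)\cdot p$ on homogeneous polynomial maps of degree $m$ is perfect. By \eqref{eq:dual}, the degree $m$ part of $\cP$ is exactly the annihilator of the maps $\langle\xi,x\rangle^mv$ above. Hence each homogeneous polynomial solution is in their span. The homogeneous components of a polynomial solution are solutions, so every polynomial solution lies in $\cR$.

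Now let $f$ be a smooth solution, let $D$ be the ball of radius $R$ about $0$, and let $p_N$ be the $L^2(D)$-projection of $f$ onto polynomial maps of degree at most $N$. We claim that $p_N$ is a solution. Take $P\in\cP$ homogeneous of degree $j\le N$, and put
\[
q=P(\partial)\cdot p_N,\qquad w=(R^2-|x|^2)^jq .
\]
Then $\deg w\le N+j$, so the map $P(-\partial)w$ has degree at most $N$. All derivatives of $w$ of order less than $j$ vanish on the boundary of $D$. Integrating by parts,
\[
0=\int_D\langle f-p_N,P(-\partial)w\rangle=\int_D\big(P(\partial)\cdot(f-p_N)\big)\,w=-\int_D(R^2-|x|^2)^jq^2 .
\]
So $q=0$, as claimed.

Let $\omega$ be a mollifier supported in the unit ball. The maps $p_N*\omega$ are polynomial solutions. Since $p_N\to f$ in $L^2(D)$, they converge to $f*\omega$ uniformly on the ball of radius $R-1$. As $R$ is arbitrary, $f*\omega\in\overline\cR$, and shrinking the mollifier gives $f\in\overline\cR$. Finally, a continuous solution is a limit of its mollifications, which are smooth solutions.
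\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shallow}]
If $L_y$ contains all the other row spaces, then $\cR$ is the algebra of all continuous $K_y$-invariant functions. By Lemma~\ref{lem:ridge}, $\cU$ is a closed unital algebra, so $\cU=\cA_2$ by Proposition~\ref{prop:colors}(2).

Conversely, suppose that $\cU=\cA_2$, so that $\cU$ is an algebra. Let $\Omega=\bigcup_yL_y$ and $\xi,\xi'\in\Omega$. The functions $\sum_ge^{\langle g\xi,x\rangle}$ and $\sum_ge^{\langle g\xi',x\rangle}$ lie in $\cU$, and hence so does their product. By Theorem~\ref{th:pde},
\[
\sum_{g,g'}P(g\xi+g'\xi')\,e^{\langle g\xi+g'\xi',x\rangle}=0
\]
for each polynomial $P$ vanishing on $\Omega$. Distinct exponentials are linearly independent, so $P(\xi+\xi')=0$. Since $\Omega$ is an algebraic set, $\xi+\xi'\in\Omega$. Thus $\Omega$ is a vector space. A real vector space is not a finite union of proper subspaces, so $\Omega=L_y$ for some $y$.

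For a full layer into $\R^{G/H}$, the row spaces are the spaces $gV^H=V^{gHg^{-1}}$. They have equal dimension, so the criterion says that they coincide. This is true if $H$ is normal. For $V=\R^G$, distinct subgroups have distinct fixed spaces, so it forces $H$ to be normal.
\end{proof}

\section{Proof of the Characterization Theorem}

If $f\in\cU$, then every balanced family annihilates $f$. So $\chi_d(y,x)\mapsto f_y(x)$ extends to a linear functional, and (i) implies (ii). By Proposition~\ref{prop:colors}(1), (ii) implies (iii), and (iii) is equivalent to (iv). It remains to choose $k$ and to deduce (i) from (iii) and (iv) in each case of Definition~\ref{def:tame}.

\subsection{Case (a): Coordinate Row Spaces}

Put $n=|X|$ and $k=(n+1)^n$. An arbitrary map $r:\R\to\R$ acts on $V$ entry by entry, and this action commutes with $G$. If $y=gy'$, the equality $\chi_1(y,x)=\chi_1(y',x')$ says that $x$ and $gx'$ agree on the coordinates that span $L_y$. It is therefore preserved by $r$. By Lemma~\ref{lem:pattern}, $r$ preserves all equalities of colors and all balanced families.

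\emph{From $k$ inputs to all finite sets.} Let $(c_i,x_i)$ be any balanced family, and let $S$ be the set of nonzero entries of the $x_i$. For $T\subseteq S$, let $r_T$ fix the elements of $T$ and send all other numbers to $0$. Put
\[
\Phi(T)=\sum_i\langle c_i,f(r_Tx_i)\rangle .
\]
Each summand depends on at most $n$ of the Boolean variables that describe $T$. So $\Phi$ is a multilinear polynomial of degree at most $n$ in these variables. If $|T|\le n$, the balanced family $(c_i,r_Tx_i)$ lies in $(T\cup\{0\})^X$, which has at most $k$ points, so $\Phi(T)=0$ by (iii). Then all coefficients of $\Phi$ vanish, since a nonzero coefficient of least degree would equal $\Phi(T)$ for some $T$ with $|T|\le n$. In particular, $\sum_i\langle c_i,f(x_i)\rangle=\Phi(S)=0$. Hence $f$ agrees with a network on every finite set.

\emph{From finite sets to compact sets.} For $\varepsilon>0$ and $\theta\in[0,1]$, let $r_\theta(u)=\varepsilon\lfloor u/\varepsilon+\theta\rfloor$. For a continuous map $g$ on $V$, put
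\[
(T_\varepsilon g)(x)=\int_0^1g(r_\theta x)\,d\theta .
\]
For fixed $x$ and almost every $\theta$, the map $r_\theta$ is constant near $x$. So $T_\varepsilon g$ is continuous, by dominated convergence. Since each $r_\theta$ preserves equalities of colors, $T_\varepsilon$ maps $\cA_{d-1}$ into itself. A network has the form $\eta=b+\sum_j\psi^jg_j$ with $g_j\in\cA_{d-1}$. Therefore $T_\varepsilon\eta=b+\sum_j\psi^jT_\varepsilon g_j$ lies in $\cU$, by Proposition~\ref{prop:colors}(3).

On a compact set $Q$, the map $T_\varepsilon f$ involves the values of $f$ at only finitely many points of $\varepsilon\Z^X$. Choose a network $\eta$ that agrees with $f$ at these points. Then $T_\varepsilon f=T_\varepsilon\eta$ on $Q$. Since $|r_\theta(u)-u|\le\varepsilon$, we have $T_\varepsilon f\to f$ uniformly on $Q$ as $\varepsilon\to0$. Thus $f\in\cU$. \qed

\subsection{Case (b): Global Pooling}

Suppose that $\one\one^\top\in\Lambda_t$. Put $r=\dim B_d\ge1$ and $k=(r+1)\,|Y_{t-1}|!$. Call the level sets of $\hist_{t-1}$ \emph{fibers}, and let $A\subseteq\cC(V)$ be the algebra of functions constant on fibers. It contains $\sum_zg_z$ for every $g\in\cA_{t-1}$. By Proposition~\ref{prop:colors}(2), it therefore separates distinct fibers.

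\emph{Step 1: $\cU=B_d+F$ for a closed $A$-module $F$.} Because $\one\one^\top\in\Lambda_t$, the color $\chi_t(y,x)$ determines $\hist_{t-1}(x)$. So $\cA_t$ is a closed $A$-module. Suppose that $t\le s<d$ and $\cA_s=B_s+J_s$ for a closed $A$-module $J_s$; for $s=t$, take $J_t=\cA_t$. Let $F_{s+1}$ be the closed span of $\Lambda_{s+1}J_s$, which is an $A$-module. We have $\Lambda_{s+1}B_s\subseteq B_{s+1}$, and the sum of a closed subspace and a finite-dimensional one is closed. Hence Proposition~\ref{prop:colors}(3) gives
\[
\overline{\cN_{s+1}}=B_{s+1}+F_{s+1}.
\]
By Proposition~\ref{prop:colors}(2), $\cA_{s+1}$ is the closed algebra generated by this space. Since $B_{s+1}$ is a unital algebra, $\cA_{s+1}=B_{s+1}+J_{s+1}$, where $J_{s+1}$ is the closed span of the products $bf_1\cdots f_p$ with $p\ge1$, $b\in B_{s+1}$ and $f_i\in F_{s+1}$. This is again an $A$-module. By induction, we may take $F=F_d$.

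\emph{Step 2: one bias works on all fibers.} If $x$ and $x'$ have the same coloring $(\chi_{t-1}(z,\cdot))_{z\in Y_{t-1}}$, then all later colorings agree, so all networks agree at $x$ and $x'$. As $k\ge2$, (iii) gives $f(x)=f(x')$. At most $|Y_{t-1}|!$ colorings occur in one fiber. Applying (iii) to one input for each coloring, we see that $f$ agrees with a network on the union of any $r+1$ fibers.

For a fiber $S$, let $\beta(S)$ be the set of $b\in B_d$ such that $f-b$ agrees on $S$ with an element of $F$. These sets are affine subspaces of $B_d$, and any $r+1$ of them intersect. Intersecting with one more affine subspace either changes nothing, lowers the dimension, or gives the empty set. So if the intersection of all the $\beta(S)$ were empty, some $r+1$ of them would have empty intersection. Hence some $b$ lies in every $\beta(S)$.

\emph{Step 3: localization.} Let $f'=f-b$, let $Q\subseteq V$ be compact, and let $\varepsilon>0$. Let $\pi:Q\to\hat Q$ be the quotient by the fibers. The space $\hat Q$ is compact, and it is Hausdorff because $A$ separates fibers. For each fiber $S$ meeting $Q$, choose $f_S\in F$ equal to $f'$ on $S$. Then
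\[
\hat Q\setminus\pi\big(\{x\in Q:|f'(x)-f_S(x)|\ge\varepsilon\}\big)
\]
is an open neighborhood of $\pi(S\cap Q)$. Take a finite partition of unity $(a_S)$ subordinate to these neighborhoods. The map $\sum_S(a_S\circ\pi)f_S$ is within $\varepsilon$ of $f'$ on $Q$. By Stone--Weierstrass, each $a_S\circ\pi$ is a uniform limit on $Q$ of elements of $A$. Since $F$ is a closed $A$-module, $f'\in F$. Thus $f\in\cU$. \qed

\subsection{Case (c): One Rational Hidden Layer}

Let $\Gamma=\Z^X$. Let $\cR_\Gamma$ be the space of sums $\sum_{y\in Y_1^+}h_y$, where $h_y:\Gamma\to E_y$ is invariant under $K_y\cap\Gamma$. Let $D$ be the space of finitely supported maps $c:\Gamma\to Z$ that annihilate $\cR_\Gamma$. It is translation invariant, so it is a submodule of $\R[\Gamma]\otimes Z$ over the Laurent polynomial ring $\R[\Gamma]$. By Hilbert's basis theorem it has finitely many generators. Let $k\ge2$ bound the sizes of their supports.

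Assume (iii). Applied to the sets $\{x,gx\}$, it shows that $f$ is equivariant. For $\varepsilon>0$ and $a\in\Gamma$, put $f_\varepsilon(a)=f(\varepsilon a)$. For every network $\eta$, the map $a\mapsto\eta(\varepsilon a)$ lies in $\cR_\Gamma$. So, by (iii), all translates of the generators annihilate $f_\varepsilon$, and hence all of $D$ does. By finite-dimensional duality, on each finite subset of $\Gamma$ the map $f_\varepsilon$ agrees with an element of $\cR_\Gamma$.

Since the spaces $K_y$ are rational, there is a list $v_1,\dots,v_q\in\Gamma$ that contains a basis of each of them, including $K_0=V$. For $h:\Gamma\to Z$, put
\[
(Th)(x)=\int_{[0,1]^q}h\Big(\Big\lfloor x+\sum_i\theta_iv_i\Big\rfloor\Big)\,d\theta ,
\]
with the floor taken entry by entry. The $v_i$ span $V$, so $Th$ is the convolution of a locally bounded map with a compactly supported integrable density. It is therefore continuous. If $h$ has period $v_i$, then so does $h(\lfloor\,\cdot\,\rfloor)$, and the integration in $\theta_i$ makes $Th$ invariant under the whole line $\R v_i$. Hence $T\cR_\Gamma\subseteq\cR$.

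On a compact set, the map $x\mapsto(Tf_\varepsilon)(x/\varepsilon)$ involves finitely many values of $f_\varepsilon$, so it agrees there with an element of $\cR$. Its value at $x$ is an average of values of $f$ at points within $O(\varepsilon)$ of $x$. Letting $\varepsilon\to0$ gives $f\in\overline\cR$, and $f\in\cU$ by Lemma~\ref{lem:ridge}. This completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
If the distinct output colors are independent, every function of them extends to a linear functional. So every $f\in\cA_d$ satisfies (ii). Otherwise, there is a relation $\sum_ia_i\kappa_i=0$ among finitely many distinct colors with $a_1\ne0$. By Proposition~\ref{prop:colors}(2), some $f\in\cA_d$ equals $1$ on the color $\kappa_1$ and $0$ on the other $\kappa_i$. This $f$ violates (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decide}]
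Since $\cU'$ is closed, $\cU\subseteq\cU'$ if and only if each network of the first architecture satisfies (iii) for the second. This is the first claim. Equivalently, on every $k$-tuple, the weights that are balanced for the second architecture are balanced for the first.

By Lemma~\ref{lem:pattern}, this depends only on the pair of patterns of the tuple. The tuples with a prescribed pair of patterns form a rational subspace minus finitely many rational subspaces. Linear algebra decides whether this set is empty and otherwise finds a rational tuple in it. On that tuple, both spaces of balanced weights can be computed exactly.

It remains to compute $k$ in case (c). There
\[
D=\bigcap_{y\in Y_1^+}\big(\mathfrak a_y\otimes Z+\R[\Gamma]\otimes E_y^\perp\big),
\]
where the ideal $\mathfrak a_y$ is generated by the elements $[v]-[0]$ for $v$ in a lattice basis of $K_y\cap\Gamma$. These modules are defined over $\Q$, and generators of their intersection can be computed with Gr\"obner bases.
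\end{proof}

\section{On Architectures That Are Not Tame}

\subsection{Realizing Involutions}

Let $G=\Z_2$ and $V=\R^{\{1,\dots,\nu\}\times\Z_2}$, and let $\tau$ be the action of the nontrivial element. Write $V=V_+\oplus V_-$ for its eigenspaces, and identify $V_-$ with $\R^\nu$ by the basis $e_{(i,0)}-e_{(i,1)}$. By an \emph{involution} we mean a rational orthogonal matrix $s$ with $s^2=1$; the identity is allowed. An involution of $\R^\nu$ is extended by the identity on $V_+$, so that it commutes with $\tau$. Let $\cC(V)^s$ be the space of continuous $s$-invariant functions.

Put $Y_3=\{1,\dots,q\}\times\Z_2$. The formula $f_{(i,g)}(x)=F_i(\tau^gx)$ identifies equivariant maps $f:V\to\R^{Y_3}$ with arbitrary maps $F:V\to\R^q$.

\begin{lemma}\label{lem:inv}
From involutions $s_1,\dots,s_N$ of $\R^\nu$ and vectors $v_1,\dots,v_N\in\Q^q$, one can construct a rational architecture with $d=3$ whose class, under this identification, is the closure of
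\[
\R^q+\sum_\alpha\cC(V)^{s_\alpha}\,v_\alpha .
\]
If $h_\alpha$ are arbitrary $s_\alpha$-invariant functions, then on every finite set $\sum_\alpha h_\alpha v_\alpha$ agrees with a network.
\end{lemma}

\begin{proof}
Let $Y_1=\{1,\dots,N\}\times\{+,-\}\times\Z_2$ and $Y_2=\{1,\dots,N\}\times\Z_2$, with $G$ acting on the last factor. Let $\Lambda_1$ consist of the maps
\[
x\mapsto\big(\langle w_{\alpha,\pm},(1\pm s_\alpha)\tau^gx\rangle\big)_{\alpha,\pm,g},\qquad w_{\alpha,\pm}\in V .
\]
Let $\Lambda_2$ be spanned by $u\mapsto(u_{\alpha,+,g})_{\alpha,g}$ and $u\mapsto(u_{\alpha,-,0}+u_{\alpha,-,1})_{\alpha,g}$. Let $\Lambda_3$ be spanned by the $N$ maps $u\mapsto(v_{\alpha,i}\,u_{\alpha,g})_{i,g}$.

Put $x'=\tau^gx$. Since $(1-s_\alpha)\tau=-(1-s_\alpha)$, the color $\chi_2((\alpha,g),x)$ records exactly $\alpha$, the vector $x'+s_\alpha x'$, and the vector $x'-s_\alpha x'$ up to sign. Equivalently, it records $\alpha$ and the set $\{x',s_\alpha x'\}$. So the functions of $\chi_2$ are the maps $((\alpha,g),x)\mapsto h_\alpha(\tau^gx)$ with $h_\alpha$ invariant under $s_\alpha$. Both claims now follow from Proposition~\ref{prop:colors}.
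\end{proof}

Let $\zeta=(3+4\mathrm i)/5$. It has modulus one, and it is not a root of unity because it is not an algebraic integer.

\begin{proof}[Proof of Proposition~\ref{prop:wild}]
Take $\nu=3$, $q=1$ and $v_1=v_2=1$. In coordinates $(z,w)\in\mathbb C\times\R=V_-$, put
\[
s_1(z,w)=(\bar z,-w),\qquad s_2(z,w)=(\zeta\bar z,-w),\qquad F=w|z|^2 .
\]
The function $F$ is odd under both involutions. So it is orthogonal, in $L^2$ of the unit ball of $V$, to the class of Lemma~\ref{lem:inv}. Hence it does not belong to that class.

The involutions generate an infinite dihedral group, which acts freely on $\{F\ne0\}$. Each orbit there is a doubly infinite path whose edges come alternately from $s_1$ and $s_2$. Proceeding in both directions from one edge, assign numbers to the edges so that the two numbers at each vertex sum to $F$. Let $h_\alpha(x)$ be the number on the $s_\alpha$-edge at $x$, and put $h_\alpha=0$ on $\{F=0\}$. Then $h_\alpha$ is $s_\alpha$-invariant and $F=h_1+h_2$. The second claim of Lemma~\ref{lem:inv} applies.
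\end{proof}

\subsection{Undecidability}

Consider finite systems whose unknowns are complex polynomials on a real Euclidean space. We allow homogeneous linear equations with constant coefficients in $\Q(\mathrm i)$, and \emph{parity conditions} $h\circ s=\pm h$ with $s$ an involution. A linear operator $T$ on polynomials is \emph{definable} if there is such a system, in unknowns $p,p',h_1,\dots,h_j$, that is solvable for $h_1,\dots,h_j$ exactly when $p'=Tp$.

Definable operators are closed under composition and $\Q(\mathrm i)$-linear combinations. The operator $p\mapsto p\circ s$ is definable: require $p=h_1+h_2$ and $p'=h_1-h_2$, with $h_1$ even and $h_2$ odd under $s$.

\begin{lemma}\label{lem:casimir}
There is a definable, diagonalizable operator $S$ on the polynomials on $\R^3$ whose set of eigenvalues is $\Sigma=\{\ell(\ell+1)\mid\ell=0,1,2,\dots\}$.
\end{lemma}

\begin{proof}
We use standard facts about the angular momentum operators $J_1,J_2,J_3$. The polynomials form a direct sum of irreducible $SO(3)$-modules of dimensions $2\ell+1$, and every integer $\ell\ge0$ occurs. On such a module, $J_1^2+J_2^2+J_3^2=\ell(\ell+1)$, and each $J_a$ has the simple eigenvalues $-\ell,\dots,\ell$. In the ordered eigenbasis of one of the three operators, the other two are tridiagonal, and their entries adjacent to the diagonal are nonzero.

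The rotation about axis $a$ through the angle $\arg\zeta$ is a product of two rational reflections. With a suitable orientation, it gives a definable operator $R_a$ that equals $\zeta^m$ on the eigenspace $J_a=m$. The spectral projection $\Pi_{a,m}$ onto this eigenspace is definable, since the numbers $\zeta^m$ are distinct and so
\[
p'=\Pi_{a,m}p\iff R_ap'=\zeta^mp'\ \text{ and }\ p-p'=(R_a-\zeta^m)h\ \text{ for some }h .
\]
Hence $Q_b=\sum_{|m|\le b}\Pi_{3,m}$ is definable.

Let $a\in\{1,2\}$, $b\ge1$ and $e=2b+1$. We claim that $Q_bu=u$ and $\Pi_{a,m}u=0$ for all $|m|\le e$ imply $u=0$. It suffices to work in one irreducible module, with coordinates $u_{-\ell},\dots,u_\ell$ in the eigenbasis of $J_a$. The operator $\prod_{|m|\le b}(J_3-m)$ annihilates $u$. Its matrix entries are zero at distance greater than $e$ from the diagonal, and nonzero at distance exactly $e$. For $e<j\le\ell$, row $j-e$ therefore expresses $u_j$ in terms of $u_{j-2e},\dots,u_{j-1}$. So $u_j=0$ by induction. Negative $j$ are symmetric, and the claim follows.

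The operator $J_a$ maps the range of $Q_{b-1}$ into the range of $Q_b$, and $\Pi_{a,m}J_a=m\Pi_{a,m}$. By the claim,
\[
p'=J_aQ_{b-1}p\iff Q_bp'=p'\ \text{ and }\ \Pi_{a,m}p'=m\,\Pi_{a,m}Q_{b-1}p\ \text{ for all }|m|\le e .
\]
So $J_aQ_0$ and $J_aQ_1$ are definable, and hence so is
\[
S=\sum_{a=1}^2(J_aQ_1)(J_aQ_0)=(J_1^2+J_2^2+J_3^2)\,Q_0 .
\]
This operator is diagonalizable, and its set of eigenvalues is $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
No algorithm decides whether a polynomial with integer coefficients has an integer zero \cite{Mat}. The numbers $(a-a')/2$ with $a,a'\in\Sigma$ are exactly the integers. So no algorithm decides whether a polynomial $\Delta\in\Q[a_1,\dots,a_r]$ has a zero in $\Sigma^r$.

Given $\Delta$, let $S_j$ be the operator of Lemma~\ref{lem:casimir}, acting on the $j$-th block of variables of $(\R^3)^r$. The $S_j$ are simultaneously diagonalizable, with joint eigenvalues $\Sigma^r$. So $T=\Delta(S_1,\dots,S_r)$ is surjective if and only if $\Delta$ has no zero in $\Sigma^r$. A system defining $T$ can be computed from $\Delta$.

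In this system, prescribe the output of $T$ to be a real polynomial $p$, and split all unknowns and equations into real and imaginary parts. By duplicating unknowns, and using the identity where there is no condition, we may give each unknown exactly one parity condition. We obtain vectors $v_\alpha\in\Q^q$, involutions $s_\alpha$ and signs $\epsilon_\alpha$ such that $T$ is surjective if and only if, for every real polynomial $p$ on $\R^{3r}$, the system
\begin{equation}\label{eq:system}
\sum_\alpha h_\alpha v_\alpha=p\,e_1,\qquad h_\alpha\circ s_\alpha=\epsilon_\alpha h_\alpha
\end{equation}
has a solution in real polynomials.

Take $V_-=\R^{3r}\times\R$, with last coordinate $w$, and let $\iota$ be the reflection $w\mapsto-w$. Let each $s_\alpha$ fix $w$. Put $\tilde s_\alpha=s_\alpha$ if $\epsilon_\alpha=1$, and $\tilde s_\alpha=s_\alpha\iota$ otherwise. Let $\cU$ be the class that Lemma~\ref{lem:inv} builds from the pairs $(\tilde s_\alpha,v_\alpha)$ and the pair $(\iota,e_1)$. Let $\cU'$ be the class obtained by also adding the pair $(1,e_1)$. Then $\cU=\cU'$ if and only if $\cC(V)e_1\subseteq\cU$. We show that this holds if and only if $T$ is surjective.

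Suppose that $T$ is surjective. By the Weierstrass theorem, it suffices to show that $Fe_1\in\cU$ for each monomial $F$ on $V$. If $F$ is even in $w$, use the pair $(\iota,e_1)$. Otherwise $F=\mu p$, where $p$ is a monomial on $\R^{3r}$, and $\mu$ is a monomial in $w$ and the coordinates of $V_+$ that is odd in $w$. Multiply a solution of \eqref{eq:system} by $\mu$. Each $\mu h_\alpha$ is $\tilde s_\alpha$-invariant, so $Fe_1\in\cU$.

Conversely, suppose that $\cC(V)e_1\subseteq\cU$, and let $p$ be a real polynomial on $\R^{3r}$. Consider the orthogonal projection, in $L^2$ of the unit ball of $V$, onto polynomials of degree at most $1+\deg p$. It is continuous on $\cC(V)$ and commutes with orthogonal substitutions. Applied entry by entry, it maps $\cU$ into the finite-dimensional, hence closed, space of sums
\[
b+\tilde h_0e_1+\sum_\alpha\tilde h_\alpha v_\alpha ,
\]
where $b\in\R^q$, and $\tilde h_0$, $\tilde h_\alpha$ are polynomials of at most that degree, invariant under $\iota$ and $\tilde s_\alpha$ respectively. The projection fixes $wp\,e_1\in\cU$, so $wp\,e_1$ is such a sum. Set the coordinates of $V_+$ to zero and take the coefficient of $w^1$. The terms $b$ and $\tilde h_0$ disappear, and the coefficients of the $\tilde h_\alpha$ solve \eqref{eq:system}. So $T$ is surjective.

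Thus $\cU=\cU'$ if and only if $\Delta$ has no zero in $\Sigma^r$. Both architectures are computable from $\Delta$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PSLT} M.~Pacini, G.~Santin, B.~Lepri, and S.~Trivedi. On universality classes of equivariant networks. \emph{NeurIPS}, 2025. arXiv:2506.02293.

\bibitem{PPLTW} M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi, and R.~Walters. On universality of deep equivariant networks. \emph{ICLR}, 2026. arXiv:2510.15814.

\bibitem{Rav} S.~Ravanbakhsh. Universal equivariant multilayer perceptrons. \emph{ICML}, 2020.

\bibitem{SL} N.~Segol and Y.~Lipman. On universal equivariant set networks. \emph{ICLR}, 2020.

\bibitem{Chen} Z.~Chen, S.~Villar, L.~Chen, and J.~Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. \emph{NeurIPS}, 2019.

\bibitem{AL} W.~Azizian and M.~Lelarge. Expressive power of invariant and equivariant graph neural networks. \emph{ICLR}, 2021.

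\bibitem{GR} F.~Geerts and J.~L. Reutter. Expressiveness and approximation properties of graph neural networks. \emph{ICLR}, 2022.

\bibitem{PDLS} M.~Pacini, X.~Dong, B.~Lepri, and G.~Santin. Separation power of equivariant neural networks. \emph{ICLR}, 2025. arXiv:2406.08966.

\bibitem{Sha} M.~Shayestehfar. Graded representation theory of equivariant neural networks. arXiv:2609.25776, 2026.

\bibitem{Xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.

\bibitem{Morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.

\bibitem{Sher} N.~Shervashidze, P.~Schweitzer, E.~J. van Leeuwen, K.~Mehlhorn, and K.~M. Borgwardt. Weisfeiler--Lehman graph kernels. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{BP} D.~Braess and A.~Pinkus. Interpolation by ridge functions. \emph{J. Approx. Theory}, 73, 1993.

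\bibitem{Ism} V.~E. Ismailov. On the representation by linear superpositions. \emph{J. Approx. Theory}, 151, 2008. arXiv:1501.05268.

\bibitem{AI} R.~A. Aliev and V.~E. Ismailov. A representation problem for smooth sums of ridge functions. \emph{J. Approx. Theory}, 257, 2020. arXiv:2002.00587.

\bibitem{MO} D.~E. Marshall and A.~G. O'Farrell. Approximation by a sum of two algebras. The lightning bolt principle. \emph{J. Funct. Anal.}, 52, 1983.

\bibitem{LP} V.~Ya. Lin and A.~Pinkus. Fundamentality of ridge functions. \emph{J. Approx. Theory}, 75, 1993.

\bibitem{Nach} L.~Nachbin. \emph{Elements of Approximation Theory}. Van Nostrand, 1967.

\bibitem{Lov} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{dBHR} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider. \emph{Box Splines}. Springer, 1993.

\bibitem{Ehr} L.~Ehrenpreis. \emph{Fourier Analysis in Several Complex Variables}. Wiley, 1970.

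\bibitem{LX} H.~Li and Y.~Xu. Spectral approximation on the unit ball. \emph{SIAM J. Numer. Anal.}, 52, 2014.

\bibitem{Her} I.~Herzog. The pseudo-finite dimensional representations of $sl(2,k)$. \emph{Selecta Math.}, 7, 2001.

\bibitem{LM} S.~L'Innocente and A.~Macintyre. Towards decidability of the theory of pseudo-finite dimensional representations of $sl_2(k)$; I. In \emph{Andrzej Mostowski and Foundational Studies}. IOS Press, 2008.

\bibitem{Maron} H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman. Invariant and equivariant graph networks. \emph{ICLR}, 2019.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.

\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\end{thebibliography}

\end{document}
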